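# Computable bounds for the reach and $r$-convexity beyond the square-root rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotsakis bounded the reach of a compact set from above using a point cloud at Hausdorff distance $\epsilon$, with error $O(\sqrt\epsilon)$ under a weak condition on the $\beta$-reach. We construct a bound that is never larger. For the same sets, its error is $O(\epsilon^{2m/(4m-3)})$ on independent samples from a standard measure of dimension $m\ge2$. For integer $m$, the resulting rate $(\log n/n)^{2/(4m-3)}$ is minimax optimal, logarithm included. For binary images of sets with an inner rolling ball, a parameter-free bound on both the reach and the $r$-convexity has error $O(\epsilon^{2/3})$ on every cubic lattice. On a randomly placed lattice, its mean error has the optimal order $\epsilon^{2d/(2d+1)}$.

## 1 Introduction

A closed convex set has a single-valued nearest-point projection, and its complement is a union of half-spaces. Asking for the first property only near the set leads to Federer's *reach* [13]. Replacing the half-spaces by balls of radius $r$ leads to *$r$-convexity* [17]. Features too small to be sampled can make either quantity vanish, so a point cloud can only certify upper bounds. This paper studies how accurate such bounds can be.

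The relations between $r$-convexity, positive reach and rolling conditions are described in [11, 21]. Rodríguez-Casal and Saavedra-Nieves [18] estimate the $r$-convexity of a support consistently by means of maximal spacings. In digital geometry, curvature has been estimated from circles separating inner and outer pixels [19], and from integral invariants, whose error on $C^3$ boundaries is of order $\epsilon^{1/3}$ in the grid step [8].

For smooth $m$-dimensional manifolds without boundary, reach estimation was developed in [2, 4]. Aamari, Berenfeld and Levrard [1] obtained the nearly optimal rate $(\log n/n)^{(k-2)/m}$ in the $C^k$ model, $k\ge3$. That rate relies on local polynomial fitting, and the model excludes boundaries and edges. For general sets, Lieutier and Wintraecken [16] describe how the reach is attained. Cholaquidis, Fraiman and Moreno [6] propose an estimator based on graph distances, for which they state a rate close to $(\log n/n)^{1/(3m)}$.

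The closest work is that of Cotsakis [10]. His Theorem 4 bounds the reach of any closed set from a sample within Hausdorff distance $\epsilon$. Under a condition implying at most linear growth of the $\beta$-reach, the error is $O(\sqrt\epsilon)$, which is $(\log n/n)^{1/(2m)}$ for random samples. We know of no better rate in this generality. His Theorem 3 bounds the $r$-convexity from labelled points, and his Remark 7 leaves the rate of that bound open.

Our main result improves his Theorem 4. The Hausdorff distance measures how far a *point* of the set can be from the sample. We show that it is enough to control how far a short *arc* of the set can be from the sample, and for random samples this is much smaller. Theorem 1 is a deterministic statement of this principle, with absolute constants, for every closed set in every ambient dimension. Theorem 2 applies the same geometry to binary images and supplies rates for the $r$-convexity. Under the regularity condition of [10], the errors compare as follows.

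| Data | Reach bound in [10] | This paper | Lower bound |
|---|---|---|---|
| Independent sample, $m=1$ | $\epsilon^{1/2}$ | $\epsilon$ | not addressed |
| Independent sample, $m=2,3,\dots$ | $\epsilon^{1/2}$ | $\epsilon^{2m/(4m-3)}$ | matching |
| Any cubic lattice, inner ball condition | $\epsilon^{1/2}$ | $\epsilon^{2/3}$ | open |
| Random cubic lattice, inner ball condition | $\epsilon^{1/2}$ | $\epsilon^{2d/(2d+1)}$ | matching |

Some knowledge of the sampling scheme is necessary for these gains. If only the Hausdorff distance is controlled, the exponent $1/2$ cannot be improved (Theorem 3(c)).

Section 2 fixes notation and proves a lemma on chords. Section 3 constructs the two bounds and gives their rates, and Section 4 states the lower bounds. The longer proofs are collected in Section 5.

## 2 Definitions and preliminary notions

Throughout, $A\subseteq\mathbb R^d$ is closed and non-empty, and $\delta_A$ is the Euclidean distance to $A$. We write $B(z,r)$ and $U(z,r)$ for closed and open balls, $\oplus$ for Minkowski addition, and $d_H$ for the Hausdorff distance. Point clouds are locally finite. We set $1/0=\infty$ and $1/\infty=0$. The positive constants $c,C$ may change from line to line.

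### 2.1 The reach and $r$-convexity

The reach $R=\operatorname{reach}(A)$ is the supremum of the $r$ such that every $z$ with $\delta_A(z)<r$ has a unique nearest point $\pi(z)\in A$. It is infinite exactly when $A$ is convex. The quantity $\operatorname{rconv}(A)$ is the supremum of the $r$ such that $A^c$ is a union of open balls of radius $r$, or $0$ if there is none. One always has $R\le\operatorname{rconv}(A)$; see [11] and [10, Theorem 1].

We use three facts from [13, Theorem 4.8 and Corollary 4.9].

- **(F1)** Let $0<R<\infty$, and let $q\in A$ be a nearest point to $z\notin A$. Then $U(z^*,R)\cap A=\emptyset$ for $z^*=q+R(z-q)/|z-q|$.
- **(F2)** The projection $\pi$ is $2$-Lipschitz on $\{\delta_A\le R/2\}$.
- **(F3)** For $0<s<R$, $\operatorname{reach}(A\oplus B(0,s))\ge R-s$.

### 2.2 Chords and the $\beta$-reach

A *chord* of $A$ is a pair of distinct points $a,b\in A$. For $\lambda\in[0,1]$, put
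$$\alpha=|a-b|,\qquad z_\lambda=(1-\lambda)a+\lambda b,\qquad k_\lambda=\lambda(1-\lambda)\alpha^2 .$$
Then $\delta_A(z_\lambda)\le\min\{\lambda,1-\lambda\}\alpha\le\sqrt{k_\lambda}$. For every $u\in\mathbb R^d$,
$$(1-\lambda)|a-u|^2+\lambda|b-u|^2=|z_\lambda-u|^2+k_\lambda. \tag{1}$$

For $k>0$, $0\le y\le\sqrt k$ and $r\ge\sqrt k$, define
$$\varphi_k(y)=\frac{2y}{k+y^2},\qquad \sigma_k(r)=r-\sqrt{r^2-k}.$$
The function $\varphi_k$ is increasing and $(2/k)$-Lipschitz, and $\varphi_k(\sigma_k(r))=1/r$.

The *height* of a chord is $x=\delta_A(z_{1/2})$. Its *radius* is
$$g=g_\alpha(x)=\frac{\alpha^2}{8x}+\frac x2=\frac1{\varphi_{\alpha^2/4}(x)}.$$
If $x>0$, then $x\le\alpha/2$ gives
$$\alpha^2/2\le4xg\le\alpha^2. \tag{2}$$

Following [10], $\operatorname{reach}_\beta(A)$ is the infimum of $g$ over the chords of height at least $\beta$. It decreases to $R$ as $\beta\searrow0$ [10, Theorem 2].

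**Assumption 1.** There are $\gamma\in(0,1]$ and $K,\beta_0>0$ such that $\operatorname{reach}_\beta(A)\le R+K\beta^\gamma$ for $0<\beta\le\beta_0$.

The regularity condition of [10, Theorem 4] requires a finite derivative of the $\beta$-reach at $0$. It therefore implies Assumption 1 with $\gamma=1$.

Part (a) of the next lemma is a known inequality; for midpoints see [5, Lemma 1]. Part (b) says that a nearly extremal chord projects onto an arc lying in a thin spherical shell.

**Lemma 1.** *Let $(a,b)$ be a chord of $A$.*

*(a) For $0<\lambda<1$, one has $\varphi_{k_\lambda}(\delta_A(z_\lambda))\le1/R$.*

*(b) Suppose that $x>0$ and $\alpha\le R<\infty$. Put $\Delta=1/R-1/g$, and let $z^*$ be given by (F1) for $z=z_{1/2}$. Then*
$$|z_\lambda-z^*|+\delta_A(z_\lambda)\le R+\alpha^2\Delta\qquad\text{for all }\lambda\in[0,1].$$

*Proof.* (a) We may assume that $y=\delta_A(z_\lambda)>0$ and $0<R<\infty$. Apply (1) with $u$ the centre given by (F1) for $z_\lambda$. This yields $R^2\le(R-y)^2+k_\lambda$, which is the claim.

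(b) The numbers $|a-z^*|^2-R^2$ and $|b-z^*|^2-R^2$ are non-negative. By (1) and (2), their sum is
$$2\big((R-x)^2+\alpha^2/4-R^2\big)=4x(g-R)\le R\alpha^2\Delta .$$
Hence $|z_\lambda-z^*|^2\le R^2-k_\lambda+R\alpha^2\Delta$, again by (1). Since $k_\lambda\le R^2/4$, this gives
$$|z_\lambda-z^*|\le\sqrt{R^2-k_\lambda}+\alpha^2\Delta.$$
Add the inequality $\delta_A(z_\lambda)\le R-\sqrt{R^2-k_\lambda}$, which follows from (a). ∎

A chord with $\alpha\le R$ satisfies $\delta_A(z_\lambda)\le R/2$ by (a). It therefore determines three connected *arcs*
$$\Gamma_j=\{\pi(z_\lambda):(j-1)/3\le\lambda\le j/3\},\qquad j=1,2,3.$$
For $\lambda\notin(1/3,2/3)$ we have $k_\lambda\le2\alpha^2/9$, and (a) gives $\delta_A(z_\lambda)\le\alpha/8$. Thus the two ends of each arc are at least $\alpha/12$ apart, and
$$\alpha/12\le|q_1-q_3|\le5\alpha/4\qquad(q_1\in\Gamma_1,\ q_3\in\Gamma_3). \tag{3}$$

## 3 Methods for point cloud data

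In Sections 3.1 and 3.2 the data are points of $A$. In Section 3.3 they are points spread over $\mathbb R^d$, each labelled as inside or outside $A$.

### 3.1 An upper bound for the reach

**Definition 1.** Let $\epsilon>0$ and $\kappa\in[0,2]$, and put $\tau(\alpha)=\epsilon(\epsilon/\alpha)^\kappa$. A point cloud $X\subseteq A$ is an *$(\epsilon,\kappa)$-sample* of $A$ if

1. $d_H(X,A)\le\epsilon$, and
2. for every chord of $A$ with $\epsilon\le\alpha\le R$, each of its three arcs comes within distance $\tau(\alpha)$ of a point of $X$.

For $\kappa=0$ the second condition follows from the first, and we recover the setting of [10]. The bound defined there is
$$\widehat{\operatorname{rch}}=\inf\big\{g_\alpha\big(\delta_X(z_{1/2})-\epsilon\big):a,b\in X,\ \delta_X(z_{1/2})\ge\epsilon\big\}.$$
We test the whole middle third of each chord, which permits the smaller correction $\tau(\alpha)$.

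**Definition 2.** For $a,b\in X$ with $\alpha\ge\epsilon$, let
$$G(a,b)=\min\Big\{\frac1\alpha,\ \min_{1/3\le\lambda\le2/3}\varphi_{k_\lambda}\big((\delta_X(z_\lambda)-\tau(\alpha))_+\big)\Big\}.$$
Define $\widehat R=\min\{\widehat{\operatorname{rch}},\ \inf_{a,b}1/G(a,b)\}$.

**Theorem 1.** *Let $X$ be an $(\epsilon,\kappa)$-sample of a closed set $A$ with reach $R$. Then $R\le\widehat R\le\widehat{\operatorname{rch}}$. If $0<R<\infty$, then for every $\beta>0$,*
$$\frac1R-\frac1{\widehat R}\le C\left(\frac1R-\frac1{\operatorname{reach}_\beta(A)}+\frac{\epsilon^{1+\kappa}}{(R\beta)^{1+\kappa/2}}+\frac\epsilon{R^2}\right), \tag{4}$$
*where $C$ is an absolute constant. If $R=0$, then $\widehat R\le2\operatorname{reach}_{8\epsilon}(A)$.*

*In particular, $\widehat R\to R$ as $\epsilon\to0$ for every closed set. Under Assumption 1,*
$$\widehat R-R=O\big(\epsilon^{2\gamma(1+\kappa)/(2\gamma+2+\kappa)}\big)\quad\text{if }0<R<\infty, \tag{5}$$
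*and $\widehat R=O(\epsilon^\gamma)$ if $R=0$.*

*Proof.* Since $\delta_X\le\delta_A+\epsilon$, Lemma 1(a) gives $\widehat{\operatorname{rch}}\ge R$. Next take $a,b\in X$ with $\alpha\ge\epsilon$. If $\alpha>R$, then $G(a,b)\le1/\alpha\le1/R$. Otherwise, Definition 1 applied to $\Gamma_2$ provides $\lambda\in[1/3,2/3]$ with
$$\delta_X(z_\lambda)\le\delta_A(z_\lambda)+\tau(\alpha),$$
and Lemma 1(a) again gives $G(a,b)\le1/R$. Hence $\widehat R\ge R$.

To bound the error, fix a chord $(a,b)$ of $A$ with height $x\ge\beta$. We first repeat a computation from the proof of [10, Theorem 4]. Suppose that $x>4\epsilon$, and move $a$ and $b$ by at most $\epsilon$ to points of $X$. The new pair has length at most $\alpha(1+\epsilon/x)$, and its midpoint is at distance at least $x-\epsilon$ from $X$. Therefore
$$\widehat{\operatorname{rch}}\le \frac{(1+\epsilon/x)^2}{1-2\epsilon/x}\,g.$$
Using (2), we obtain
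$$\frac1{\widehat R}\ge\frac{1-4\epsilon/x}{g}\ge\frac1g-\frac{32\epsilon}{\alpha^2}. \tag{6}$$
These inequalities also hold, trivially, when $x\le4\epsilon$. Taking $\beta=8\epsilon$ proves the assertion for $R=0$.

Now let $0<R<\infty$ and $\Delta=1/R-1/g$. We claim that
$$\frac1R-\frac1{\widehat R}\le C\Big(\Delta+\frac{\tau(\alpha)}{\alpha^2}+\frac\epsilon{R^2}\Big). \tag{7}$$

*Case 1: $\alpha>R/2$ or $\alpha<48\epsilon$.* In the first situation $\epsilon/\alpha^2\le4\epsilon/R^2$. In the second, $\epsilon\le48^2\tau(\alpha)$. Either way, (7) follows from (6).

*Case 2: $48\epsilon\le\alpha\le R/2$.* Choose $a',b'\in X$ within distance $\tau(\alpha)\le\alpha/48$ of $\Gamma_1$ and $\Gamma_3$ respectively. We mark the quantities attached to $(a',b')$ with primes. By (3),
$$\epsilon\le\alpha/24\le\alpha'\le2\alpha\le R.$$
Thus $\tau(\alpha')\le24^2\tau(\alpha)$, and $k'_\lambda\ge c\alpha^2$ for $\lambda\in[1/3,2/3]$.

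By Lemma 1(b), both $a'$ and $b'$ lie in $B(z^*,s)$, where $s=R+\alpha^2\Delta+\tau(\alpha)$. Identity (1) gives $|z'_\lambda-z^*|^2\le s^2-k'_\lambda$. Since $X$ misses $U(z^*,R)$,
$$\delta_X(z'_\lambda)\ge R-\sqrt{s^2-k'_\lambda}=\sigma_{k'_\lambda}(s)-(s-R).$$
The monotonicity and the Lipschitz bound of $\varphi_{k'_\lambda}$ now give, for every $\lambda\in[1/3,2/3]$,
$$\varphi_{k'_\lambda}\big((\delta_X(z'_\lambda)-\tau(\alpha'))_+\big)\ge\frac1s-\frac{2(s-R+\tau(\alpha'))}{k'_\lambda}\ge\frac1R-C\Big(\Delta+\frac{\tau(\alpha)}{\alpha^2}\Big).$$
Here we used $1/R-1/s\le(s-R)/\alpha^2$. Since $1/\alpha'\ge1/R$, the same lower bound holds for $G(a',b')$. This proves (7).

By (2), $\alpha^2\ge4R\beta$. Inserting this in (7) and taking the infimum over chords gives (4). If no chord has height at least $\beta$, then (4) is trivial.

Convergence follows by letting $\epsilon\to0$ and then $\beta\to0$. For (5), choose $\beta=\epsilon^{2(1+\kappa)/(2\gamma+2+\kappa)}$. The exponent in (5) is at most $1$, so the last term of (4) is absorbed. ∎

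**Remark 1.** To evaluate $G(a,b)$, write $\delta_X(z_\lambda)=\min_{p\in X}\min\{|z_\lambda-p|,\sqrt{k_\lambda}\}$ and exchange the minima over $p$ and $\lambda$. Each $p$ gives a one-variable algebraic problem of bounded degree, determined by $\tau(\alpha)$ and the distances between $a,b,p$. For $n$ points, $\widehat R$ therefore requires $O(n^2d)$ operations for the distances and $O(n^3)$ problems of constant size. As in [10], the cost is linear in the ambient dimension.

### 3.2 Random point clouds

Let $L>0$ and $m\ge1$. A probability measure $\mu$ with support $A$ is *$(L,m)$-standard* if
$$\mu(B(a,s))\ge\min\{1,(s/L)^m\}\qquad(a\in A,\ s>0).$$
This is the usual hypothesis under which the Hausdorff distance of an $n$-sample is $O((\log n/n)^{1/m})$ [12]. It needs no manifold structure and no upper bound on a density. The same hypothesis controls arcs, as we prove in Section 5.1.

**Proposition 1.** *Let $X$ consist of $n\ge2$ independent points drawn from an $(L,m)$-standard measure with support $A$. Put*
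$$\epsilon_n=24L\Big(\frac{8\log n}n\Big)^{1/m},\qquad\kappa=\min\Big\{2,\frac1{m-1}\Big\}.$$
*With probability at least $1-n^{-2}$, $X$ is an $(\epsilon_n,\kappa)$-sample of $A$.*

Substituting these parameters in Theorem 1 gives the main rate.

**Corollary 1.** *In the setting of Proposition 1, $\widehat R\ge R$ with probability at least $1-n^{-2}$. Suppose also that $0<R<\infty$, that Assumption 1 holds, and that $m\ge3/2$. Then, on the same event and for $n\ge n_0$,*
$$\widehat R-R\le C\Big(\frac{\log n}n\Big)^{\frac{2\gamma}{2\gamma(m-1)+2m-1}}. \tag{8}$$
*Here $C$ and $n_0$ depend only on $L,m,R,K,\gamma,\beta_0$.*

*In particular, for every non-convex set covered by the rate in [10, Theorem 4], the error is $O(\epsilon_n^{\min\{1,\,2m/(4m-3)\}})$ for all $m\ge1$.*

For $m=1,2,3$, the exponent $1/2$ becomes $1$, $4/5$ and $2/3$. The only inputs are $L$ and $m$, which are already needed to choose $\epsilon_n$ for $\widehat{\operatorname{rch}}$.

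### 3.3 An upper bound for the $r$-convexity from binary images

Let $\Phi$ be a point cloud in $\mathbb R^d$, and suppose that $X=A\cap\Phi$ is observed and non-empty. Define
$$\hat r=\inf_{y\in\Phi\setminus X}\ \sup\{r:\text{some open ball of radius $r$ contains $y$ and misses }X\}.$$
An open ball containing $y$ contains open balls of every smaller radius that still contain $y$. The admissible radii for a given $y$ therefore form an interval.

Only points $y$ in the closed convex hull of $X$ can give a finite supremum. On each Voronoi cell of $X$, finding the best centre amounts to maximizing a convex function over a polyhedron. For finite $X$ and fixed $d$, the bound $\hat r$ is thus computable in polynomial time.

**Proposition 2.** *The number $\hat r$ is the supremum of $\operatorname{rconv}(A')$ over the closed sets $A'$ with $A'\cap\Phi=X$. In particular, $R\le\operatorname{rconv}(A)\le\hat r$. For compact $A$, $\hat r$ is at most the bound of [10, Theorem 3].*

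*Proof.* If $A'\cap\Phi=X$ and the complement of $A'$ is a union of open $r$-balls, then $\hat r\ge r$. Conversely, let $r<\hat r$, and remove from $\mathbb R^d$ every open $r$-ball that misses $X$. The remaining set $A'$ satisfies $A'\cap\Phi=X$ and $\operatorname{rconv}(A')\ge r$. It is compact when $X$ is finite. The bound of [10] depends only on the labelled cloud and is valid for every compact set, so it is at least $r$. ∎

The *covering radius* of $\Phi$ is $\sup_z\delta_\Phi(z)$. A *cubic lattice* with covering radius $\epsilon$ is a set $\epsilon' O(\mathbb Z^d+\xi)$, where $\epsilon'=2\epsilon/\sqrt d$ and $O$ is a rotation. It is *randomly placed* if $O$ and $\xi\in[0,1]^d$ are independent and uniform.

**Theorem 2.** *Let $d\ge2$ and $0<R<\infty$. Suppose that $A$ satisfies Assumption 1 and is a union of closed balls of radius $\rho>0$. There are $C,\epsilon_0>0$, depending only on $d,\rho,R,K,\gamma,\beta_0$, such that the following hold whenever $\Phi$ has covering radius $\epsilon\le\epsilon_0$.*

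*(a) For every $\Phi$, one has $\hat r-R\le C\epsilon^{\gamma/(\gamma+1)}$.*

*(b) For every cubic lattice, one has $\hat r-R\le C\epsilon^{2\gamma/(\gamma+2)}$.*

*(c) For a randomly placed cubic lattice, one has $\mathbb E[\hat r-R]\le C\epsilon^{2d\gamma/(d\gamma+d+1)}$.*

The proof is in Section 5.2. By Proposition 2, these sets have $\operatorname{rconv}(A)=R$, so the rates apply to both quantities.

**Remark 2.** The proof uses inner balls only at points nearest to the chosen chords. It therefore also covers the truncated parabolic region of [10, Example 9], by taking symmetric chords near its vertex. On randomly placed lattices, Cotsakis measured the exponents $0.59$ and $0.62$ for his two bounds on that region. Part (c) proves the exponent $4/5$ for $\hat r$.

## 4 Optimality of the rates

Let $\mathcal A_\gamma$ be the class of compact subsets of $\mathbb R^d$, $d\ge2$, that have reach in $[1/2,2]$ and satisfy Assumption 1 with $K=\beta_0=1$. For fixed $L,m$ or $\rho$, the constants in Corollary 1 and Theorem 2 are uniform over this class.

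The next theorem applies to every estimator $T$, whether or not it is an upper bound. The sets used in its proof have constant $\beta$-reach near $0$, so they also satisfy the regularity condition of [10].

**Theorem 3.** *Fix $\gamma\in(0,1]$. There are $c,L>0$, depending only on $d$ and $\gamma$, such that the following hold for all large $n$ and all small $\epsilon$.*

*(a) Let $m\in\{2,\dots,d\}$. For every $T$ based on $n$ independent points, there is an $(L,m)$-standard measure with support $A\in\mathcal A_\gamma$ for which*
$$\mathbb P\Big(|T-\operatorname{reach}(A)|\ge c\,(\log n/n)^{\frac{2\gamma}{2\gamma(m-1)+2m-1}}\Big)\ge\frac13.$$
*The measure can be taken uniform on a domain in $\mathbb R^m\subseteq\mathbb R^d$.*

*(b) Let $\Phi$ be a random cloud with $\mathbb E\,\#(\Phi\cap Q)\le n\operatorname{vol}(Q)$ for all Borel sets $Q$. For every $T$ based on $(\Phi,A\cap\Phi)$, there is a union of closed unit balls $A\in\mathcal A_\gamma$ for which*
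$$\mathbb P\big(|T-\operatorname{reach}(A)|\ge c\,n^{-2\gamma/(d\gamma+d+1)}\big)\ge\frac14.$$

*(c) For every $T$, some $A\in\mathcal A_\gamma$ has an $(\epsilon,0)$-sample $X$ with $|T(X)-\operatorname{reach}(A)|\ge c\,\epsilon^{\gamma/(\gamma+1)}$.*

Part (a) matches (8). Part (b) with $n=(\epsilon')^{-d}$ matches Theorem 2(c). We do not know whether the exponent in Theorem 2(b) is optimal.

## 5 Proofs and auxiliary results

### 5.1 Arcs in random samples

*Proof of Proposition 1.* Write $\epsilon=\epsilon_n$ and $u=(\epsilon/(24L))^m=8\log n/n$. Standardness implies $\operatorname{diam}A\le L$, so we may assume that $\epsilon\le L$. Call a chord *admissible* if $\epsilon\le\alpha\le R$.

Let $\Gamma$ be an arc of an admissible chord, and put $t=\tau(\alpha)/8$. The arc is connected and its ends are at least $\alpha/12$ apart. It therefore contains at least $\alpha/(24t)$ points whose distances from one end differ pairwise by more than $2t$. The balls of radius $t$ around these points are disjoint. Since $\kappa(m-1)\le1$, we have $\alpha\tau(\alpha)^{m-1}\ge\epsilon^m$, and so
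$$\mu\big(\Gamma\oplus B(0,t)\big)\ge\frac{\alpha}{24t}\Big(\frac tL\Big)^m\ge\frac13\Big(\frac\epsilon{8L}\Big)^m\ge u. \tag{9}$$

Put $s=\epsilon^3/(4L^2)$, so that $s\le\tau(\alpha)/4\le\epsilon/4$ for every admissible chord. Take a maximal subset of $A$ with mutual distances greater than $s/2$. It has $N\le(4L/s)^m\le u^{-3}$ points, and the balls of radius $s/2$ around them cover $A$. For each ordered pair of these balls, select an admissible chord with one end in each, if there is one.

Consider the sets in (9) for the arcs of the selected chords, together with the balls of radius $\epsilon/2$ around the $N$ points. Each has mass at least $u$. Hence $X$ meets them all, except with probability at most
$$(3N^2+N)e^{-nu}\le4u^{-6}n^{-8}\le n^{-2}.$$

On this event $d_H(X,A)\le\epsilon$. Any admissible chord has its ends within $s$ of those of a selected chord, whose length satisfies $\alpha'\ge\alpha/2$. By (F2), corresponding arcs of the two chords are within Hausdorff distance $2s$. Each arc of the given chord therefore comes within $2s+\tau(\alpha')/8\le\tau(\alpha)$ of $X$. ∎

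### 5.2 Binary images

We work under the hypotheses of Theorem 2. Rescale so that $R=1$, and decrease $\rho$ so that $\rho\le1$. In Lemmas 2–6, constants depend only on $d$ and $\rho$, and $\epsilon$ is assumed sufficiently small. Every point of $A$ lies in a closed $\epsilon$-ball contained in $A$, so it is within $2\epsilon$ of $X$.

Fix a chord $(a,b)$ of positive height, and place the origin at the point $z^*$ given by (F1) for its midpoint. Thus $A\cap U(0,1)=\emptyset$. Say that a unit vector $e$ is *$h$-supported* if
$$e+\zeta\in A\qquad\text{whenever}\qquad\rho\langle\zeta,e\rangle\ge|\zeta|^2+17h.$$

**Lemma 2.** *Let $0\le h\le\rho$. If $|z|\ge1/2$ and $|z|+\delta_A(z)\le1+h$, then $e=z/|z|$ is $h$-supported.*

*Proof.* Write $z=(1-s)e$, so that $-h\le s\le1/2$. Some ball $B(o,\rho)\subseteq A$ satisfies $|o-z|\le\rho+s+h$, and necessarily $|o|\ge1+\rho$. With $o=(1+\rho)e+\xi$, these inequalities give
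$$\langle\xi,e\rangle\le h,\qquad2(\rho+s)\langle\xi,e\rangle+|\xi|^2\le4h,\qquad2(1+\rho)\langle\xi,e\rangle+|\xi|^2\ge0.$$
Since $\rho+s\ge0$, the last two imply $\frac{1-s}{1+\rho}|\xi|^2\le4h$. Thus $|\xi|^2\le16h$, and
$$|e+\zeta-o|^2=|\zeta-\xi-\rho e|^2\le\rho^2-2\rho\langle\zeta,e\rangle+2|\zeta|^2+34h .$$
This is at most $\rho^2$ for the $\zeta$ in question. ∎

**Lemma 3.** *Let $e$ be $h$-supported and $1\le r\le2$. Suppose that $U(u,r)$ misses $X$ and contains $e+\zeta$. If $h,\epsilon,|\zeta|^2,|\langle\zeta,e\rangle|\le s$ and $s$ is sufficiently small, then $v=u+(r-1)e$ satisfies $|v|^2+|\langle v,e\rangle|\le Cs$.*

*Proof.* The set $A$ contains the closed ball with centre $o=(1+\rho/2)e$ and radius $\rho'=(\rho^2/4-17h)^{1/2}\ge\rho/2-Cs$. Its intersection with $U(u,r)$ contains no point of $\Phi$, and hence no closed $\epsilon$-ball. It follows that $|u-o|\ge r+\rho'-2\epsilon$. Squaring this inequality and $|u-e-\zeta|<r$ gives
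$$(2r+\rho)\langle v,e\rangle\le|v|^2+Cs,\qquad|v-\zeta|^2\le2r\langle v-\zeta,e\rangle. \tag{10}$$
Consequently $|v-\zeta|^2\le\frac4{4+\rho}|v|^2+Cs$. Taking square roots and using $|\zeta|\le\sqrt s$ yields $|v|\le C\sqrt s$. Then (10) gives $-s\le\langle v,e\rangle\le Cs$. ∎

**Lemma 4.** *One has $\hat r\le g+C\epsilon/x$, provided that the right-hand side is less than $2$.*

*Proof.* Let $q$ be the nearest point used in (F1). Then $|q|=1$ and $z_{1/2}=(1-x)q$. By Lemma 2, $q$ is $0$-supported. Choose $y\in\Phi\cap B((1-2\epsilon)q,\epsilon)$. This point lies outside $A$, and $|y-q|\le3\epsilon$.

Suppose that $U(u,r)$ contains $y$ and misses $X$, with $1\le r\le2$. Then $|a-u|,|b-u|\ge r-2\epsilon$. By (1) and Lemma 3,
$$(r-2\epsilon)^2\le|(r-x)q-v|^2+\alpha^2/4\le r^2-2x(r-g)+C\epsilon.$$
Thus $r\le g+C\epsilon/x$. Since the admissible radii form an interval, the claim follows. ∎

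To do better, we look for suitable points along a whole arc. Suppose that $\alpha\le1$, and put $\Delta=1-1/g$ and $h=\alpha^2\Delta$. For a sufficiently small constant $\eta_0$, let $\eta$ satisfy
$$34\Delta/\rho+\epsilon\le\eta\le\eta_0, \tag{11}$$
and set
$$\ell=\alpha/12,\qquad t=\eta\alpha^2,\qquad\omega=\sqrt{\rho t/(16d)}.$$
In particular, $t\le\ell^2$.

Identity (1) gives $|z_\lambda|^2\ge3/4$. By Lemmas 1(b) and 2, every $z_\lambda/|z_\lambda|$ is $h$-supported. These vectors fill an arc of a great circle whose ends are at least $\alpha-2h\ge6\ell$ apart. Choose coordinates $(p,w)\in\mathbb R^2\times\mathbb R^{d-2}$ so that this arc contains $e(\theta)=(\cos\theta,\sin\theta,0)$ for $|\theta|\le3\ell$.

Writing $\theta$ for the polar angle of $p$, define the *cells*
$$Q_0=\{1-2t\le|p|\le1-t,\ \ |\theta|\le\ell/2,\ \ |w_j|\le\omega/2\ \text{for all }j\},$$
$$Q_{\pm,\varsigma}=\{1+t\le|p|\le1+2t,\ \ 2\ell\le\pm\theta\le3\ell,\ \ \omega\le\varsigma_jw_j\le2\omega\ \text{for all }j\},$$
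where $\varsigma\in\{-1,1\}^{d-2}$. When $d=2$, the variables $w$ and $\varsigma$ are absent.

The cell $Q_0$ lies in $U(0,1)$, so it misses $A$. The other cells lie in $A$. Indeed, their points have the form $e(\theta)+\zeta$ with $\langle\zeta,e(\theta)\rangle\ge t$ and
$$|\zeta|^2+17h\le4t^2+\rho t/4+\rho t/2\le\rho t.$$

**Lemma 5.** *If $\Phi$ meets all $2^{d-1}+1$ cells, then $\hat r\le1+C\eta$.*

*Proof.* Pick $y=(p,w)\in\Phi\cap Q_0$ and $y_{\pm,\varsigma}\in\Phi\cap Q_{\pm,\varsigma}\subseteq X$. Fix the sign $\pm$. The last $d-2$ coordinates of the points $y_{\pm,\varsigma}$ lie one in each orthant with apex $w$. No hyperplane strictly separates them from $w$, so some convex combination of these points has the form $(p_\pm,w)$.

We have $|p_\pm|\le1+2t$, and the polar angle of $p_\pm$ lies in $\pm[2\ell,3\ell]$. The segment $[p_-,p_+]$ therefore crosses the ray through $p$ at a point $(1-\lambda)p$ with
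$$0<(1-\lambda)|p|\le(1+2t)\cos\ell.$$
Since $|p|\ge1-2t$ and $t\le144\eta_0\ell^2$, this gives $\ell^2/4\le\lambda<1$. Moreover, $(1-\lambda)y+\lambda(0,w)$ belongs to the convex hull of the points $y_{\pm,\varsigma}$.

Suppose that $U(u,r)$ contains $y$ and misses $X$, with $1\le r\le5/4$. The function
$$F(z)=|z|^2-1-|z-u|^2+r^2$$
is affine. It satisfies $F(y_{\pm,\varsigma})\le|y_{\pm,\varsigma}|^2-1\le Ct$ and $F(y)\ge|y|^2-1\ge-4t$. Hence
$$r^2-1-2|u|^2-|w|^2\le F(0,w)\le Ct/\lambda\le C\eta.$$

Lemma 3, with $e=(p/|p|,0)$ and $s=2\eta$, gives $|u|^2\le2(r-1)^2+C\eta$. Also $|w|^2\le\eta$. Therefore $2(r-1)\le4(r-1)^2+C\eta$, and so $r-1\le C\eta$. For small $\eta_0$ this excludes $r=5/4$, and with it every larger radius. ∎

It remains to find lattice points in the cells. Part (a) below uses the flatness theorem, in the spirit of its use for lattice-free caps in [3]. Part (b) uses Kendall's Fourier formula for the variance [15]; related estimates for thin annuli appear in [9].

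**Lemma 6.** *Let $Q$ be one of the cells, and let $\Phi$ be a cubic lattice with covering radius $\epsilon$.*

*(a) If $t\ge C_1\epsilon^{4/3}$ and $\ell\sqrt t\ge C_1\epsilon$ for a sufficiently large constant $C_1$, then $\Phi$ meets $Q$.*

*(b) If $\Phi$ is randomly placed, then $\mathbb P(\Phi\cap Q=\emptyset)\le C\epsilon^d/(\ell t^{d/2})$.*

*Proof of (a).* Let $J$ be the closed middle third of the angular interval of $Q$. For $\theta\in J$, the cell contains a cylinder with axis direction $e(\theta)$, half-height $t/4$ and radius $c\sqrt t$.

The flatness theorem [14] says that if a convex body misses a translate of $\mathbb Z^d$, then for some $\mathbf k\in\mathbb Z^d\setminus\{0\}$ the function $\langle\mathbf k,\cdot\rangle$ varies on it by at most a constant depending on $d$. Suppose that $\Phi$ misses $Q$. Then for each $\theta\in J$ there is a non-zero $\mathbf k\in O\mathbb Z^d$ with
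$$|\mathbf k|\le C\epsilon/t,\qquad|\mathbf k\wedge e(\theta)|\le C\epsilon/\sqrt t. \tag{12}$$
Two such vectors for the same $\theta$ satisfy
$$|\mathbf k\wedge\mathbf k'|\le|\mathbf k|\,|\mathbf k'\wedge e(\theta)|+|\mathbf k'|\,|\mathbf k\wedge e(\theta)|\le C\epsilon^2t^{-3/2}<1.$$
Since $|\mathbf k\wedge\mathbf k'|^2$ is an integer, they are parallel.

The lines $\mathbb R\mathbf k$ thus partition $J$ into finitely many disjoint closed sets. As $J$ is connected, only one line occurs. Applying (12) at the two ends of $J$ and using $|\mathbf k|\ge1$ gives $\sin(\ell/3)\le C\epsilon/\sqrt t$. This is impossible for large $C_1$.

*Proof of (b).* We may assume that $t\ge\epsilon^2$, since otherwise the bound is trivial. Rescale fixed smooth non-negative bumps to the radial interval, the angular interval and the $w$-cube of $Q$. Their product is a function
$$f(p,w)=\phi(p)\chi(w),\qquad\phi(p)=\phi_1(|p|)\phi_2(\theta),$$
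supported in $Q$, with $\int f\ge c\ell t\omega^{d-2}$. We first show that, for $\varrho>0$,
$$\int_0^{2\pi}|\hat\phi(\varrho\cos\psi,\varrho\sin\psi)|^2\,d\psi\le C\ell\varrho^{-1}\min\{t,1/\varrho\}^2. \tag{13}$$

Van der Corput's lemma [20, Chapter VIII, §1.2] states that on an interval where $|\Psi^{(j)}|\ge\Lambda$,
$$\Big|\int\vartheta e^{i\Psi}\Big|\le C\Lambda^{-1/j}\Big(\sup|\vartheta|+\int|\vartheta'|\Big).$$
Here $j=2$, or $j=1$ with $\Psi'$ monotone.

Let $\vartheta$ be supported in the angular interval of $Q$, with $\sup|\vartheta|+\int|\vartheta'|\le1$, and let $s\in[1/2,2]$. Splitting the interval into boundedly many pieces, we obtain
$$\Big|\int\vartheta(\theta)e^{-2\pi i\varrho s\cos(\theta-\psi)}d\theta\Big|\le C\min\{\ell,\ \varrho^{-1/2},\ (\varrho D)^{-1}\},$$
where $D$ is the distance from $\psi$ to the interval modulo $\pi$. Use $\varrho^{-1/2}$ where $D=0$, and the other two bounds elsewhere. The square of the left-hand side then has integral at most $C\ell/\varrho$ in $\psi$.

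Minkowski's inequality over the radial interval gives (13) with $t$ in place of the minimum. On each circle, the first partial derivatives of $\phi$ are $C/t$ times such a function $\vartheta$. The same argument applied to them gives (13) with $1/\varrho$ in place of the minimum.

Next, let $M(\varrho)$ be the mean of $|\hat f|^2$ on the sphere of radius $\varrho\ge1/\epsilon'$. We claim that
$$M(\varrho)\le C\ell\omega^{d-2}\varrho^{1-d}\min\{t,1/\varrho\}^2. \tag{14}$$
For $d=2$ this is (13). For $d\ge3$, the last $d-2$ coordinates $\zeta$ of a uniform point on the sphere are uniform in the ball of radius $\varrho$. Given $\zeta$, the first two coordinates are uniform on the circle of radius $(\varrho^2-|\zeta|^2)^{1/2}$.

The contribution of $|\zeta|\le\varrho/2$ satisfies (14), by (13) and $\int|\hat\chi|^2\le C\omega^{d-2}$. For $|\zeta|>\varrho/2$, smoothness gives $|\hat\chi(\zeta)|^2\le C\omega^{2d-4}(\omega\varrho)^{-d}$. Also, $(\varrho^2-|\zeta|^2)^{-1/2}$ has mean at most $C/\varrho$. This region therefore contributes at most
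$$C\ell\omega^{d-2}\varrho^{1-d}\,t^2(\omega\varrho)^{-2}.$$
Since $\omega\varrho\ge c$ and $t\le C\omega$, this proves (14).

Finally, let $N=\sum_{z\in\Phi}f(z)$. As a periodic function of the shift $\xi$, it has Fourier coefficients $(\epsilon')^{-d}\hat f(O\mathbf k/\epsilon')$, $\mathbf k\in\mathbb Z^d$. Hence $\mathbb EN=(\epsilon')^{-d}\int f$. At most $Cj^{d-1}$ integer vectors satisfy $j\le|\mathbf k|<j+1$. By Parseval's identity and (14),
$$(\epsilon')^{2d}\operatorname{Var}N=\sum_{\mathbf k\ne0}M(|\mathbf k|/\epsilon')\le C\ell\omega^{d-2}\epsilon^{d-1}\sum_{j\ge1}\min\{t,\epsilon/j\}^2\le C\ell t\omega^{d-2}\epsilon^d.$$
Chebyshev's inequality gives $\mathbb P(N=0)\le C\epsilon^d/(\ell t\omega^{d-2})$, as required. ∎

*Proof of Theorem 2.* Constants may now also depend on $K,\gamma,\beta_0$. For small $\beta$, Assumption 1 provides a chord with $x\ge\beta$ and $g\le1+(K+1)\beta^\gamma$. It has $\Delta\le(K+1)\beta^\gamma$, and $\alpha^2\ge4\beta$ by (2). Lemma 4 with $\beta=\epsilon^{1/(\gamma+1)}$ proves (a).

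For the other parts, put $\eta=C_2\beta^\gamma$ with $C_2$ large. Then (11) holds whenever $\epsilon^{1/\gamma}\le\beta\le\beta_1$, for a small constant $\beta_1$.

If $\alpha>1$, then (2) gives $x\ge1/16$, and Lemma 4 yields $\hat r-1\le C\beta^\gamma$. If $\alpha\le1$, Lemma 5 yields the same bound whenever $\Phi$ meets every cell. In that case the dimensions of the cells satisfy
$$t\ge C_2\beta^{\gamma+1},\qquad\ell\ge\sqrt\beta/6.$$

For (b), take $\beta=\epsilon^{2/(\gamma+2)}$. Since $\gamma\le1$, we have $t\ge C_2\epsilon^{4/3}$ and $\ell^2t\ge C_2\epsilon^2/36$. Lemma 6(a) therefore applies.

For (c), put $\beta_*=\epsilon^{2d/(d\gamma+d+1)}$, which is at least $\epsilon^{1/\gamma}$. Lemma 6(b) gives
$$\mathbb P(\hat r-1>C\beta^\gamma)\le C(\beta_*/\beta)^{(d\gamma+d+1)/2}\qquad(\beta_*\le\beta\le\beta_1).$$
By (a), the probability vanishes at $\beta=\beta_1$ when $\epsilon$ is small. Since $(d\gamma+d+1)/2>\gamma$, integrating the tail gives $\mathbb E[\hat r-1]\le C\beta_*^\gamma$. ∎

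### 5.3 Lower bounds

As in [2, 4], we compare a set with a slight perturbation of it. For part (a) of Theorem 3, we cut a notch in a sharp circular edge, where the cut removes very little volume.

Let $\theta>0$ be small, and put
$$\eta=(\theta^2/5)^\gamma,\qquad t=\eta(1/\cos\theta-1).$$
Then $t\le\eta\le1/8$ and $t\le\theta^{2\gamma+2}$. For a unit vector $e\in\mathbb R^2$, let $D$ be the convex hull of the disc $B(0,\eta)$ and the point $o=(\eta+t)e$. For $j\in\{1,2\}$, define subsets of $\mathbb R^2\times\mathbb R^{d-2}$ by
$$S^j=\{(p,w):2+|w|^j\le|p|\le3\},\qquad S^j_e=\{(p,w)\in S^j:\delta_D(p)\ge2-\eta\}.$$

For $|p|\ge2$ we have $\delta_D(p)\ge|p|-\eta-t$. If in addition $\angle(p,e)\ge\theta$, then $\delta_D(p)=|p|-\eta$. Thus
$$S^j\setminus S^j_e\subseteq\{2\le|p|<2+t,\ \ |w|^j<t,\ \ \angle(p,e)<\theta\}. \tag{15}$$
Moving $p$ radially outwards shows that $d_H(S^j,S^j_e)\le t$.

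Set
$$A^1=S^1,\qquad A^1_e=S^1_e,\qquad A^2=S^2\oplus B(0,1),\qquad A^2_e=S^2_e\oplus B(0,1),$$
and put $R_1=2$ and $R_2=1$.

**Lemma 7.** *The sets $A^j$ and $A^j_e$ belong to $\mathcal A_\gamma$. Their reaches are $R_j$ and $R_j-\eta$ respectively, and their $\beta$-reaches are constant near $\beta=0$.*

*Proof.* For $|p|\ge2$, put $\nu=p/|p|$ and $\nu'=\nabla\delta_D(p)$. Since $D$ contains $B(0,\eta)$, we have $\langle p,\nu'\rangle\ge\delta_D(p)+\eta\ge|p|-t$. Hence
$$\langle\nu,\nu'\rangle\ge1-\eta/2. \tag{16}$$

The set $S^j_e$ is defined by the three constraints
$$2+|w|^j-|p|\le0,\qquad2-\eta-\delta_D(p)\le0,\qquad|p|-3\le0.$$
Let $z=(p,w)$ be a point of $S^j_e$ nearest to $z+v$. The multiplier rule for locally Lipschitz constraints [7, Theorem 6.1.1] gives $\lambda_0,\dots,\lambda_3\ge0$, not all zero, such that
$$\lambda_0v=V:=\lambda_1(-\nu,\xi)+\lambda_2(-\nu',0)+\lambda_3(\nu,0).$$
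Here $\xi$ is a subgradient of $|\cdot|^j$ at $w$, and the multipliers of inactive constraints vanish. We claim that
$$|V|\ge(1-\eta/2)\lambda_1+\lambda_2. \tag{17}$$
If $\lambda_3=0$, pair $V$ with $(-\nu',0)$ and use (16). If $\lambda_3>0$, then $|p|=3$ and $\lambda_2=0$. In that case either $\lambda_1=0$, or $|w|=1$ and $|\xi|\ge1$. This proves (17). It also shows that $\lambda_0=0$ would force every multiplier to vanish, so we may take $\lambda_0=1$.

For every $p'\in\mathbb R^2$,
$$|p'|\le|p|+\langle\nu,p'-p\rangle+\frac{|p'-p|^2}{2|p|},\qquad\delta_D(p')\le\delta_D(p)+\langle\nu',p'-p\rangle+\frac{|p'-p|^2}{2\delta_D(p)}.$$
The second inequality follows from the first, with the origin moved to the projection of $p$ on $D$. Apply these inequalities to the active constraints, and use the convexity of $|w|^j$ and of the third constraint. For all $z'\in S^j_e$, we obtain
$$\langle v,z'-z\rangle\le\Big(\frac{\lambda_1}4+\frac{\lambda_2}{2(2-\eta)}\Big)|z'-z|^2\le\frac{|v|\,|z'-z|^2}{2(2-\eta)}.$$
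If $|v|<2-\eta$, it follows that $z$ is the only nearest point to $z+v$. Hence $\operatorname{reach}(S^j_e)\ge2-\eta$. The same argument with $\eta=t=0$ gives $\operatorname{reach}(S^j)\ge2$. By (F3), the reaches of $A^j$ and $A^j_e$ are at least $R_j$ and $R_j-\eta$.

Both sets miss $U(0,R_j)$ and contain the points $(\pm R_je^\perp,0)$, where $e^\perp$ is a unit vector perpendicular to $e$. Their $\beta$-reaches are therefore at most $R_j$ for $\beta\le1$.

Moreover, $A^j_e$ misses $U((o,0),R_j-\eta)$. It contains the points $(o+(R_j-\eta)\nu_\pm,0)$, where $\nu_\pm$ are the unit vectors at angle $\theta$ from $e$. This chord has radius at most $R_j-\eta$, and height at least $(R_j-\eta)(1-\cos\theta)\ge\theta^2/5$. Thus
$$\operatorname{reach}_\beta(A^j_e)=\operatorname{reach}(A^j_e)=R_j-\eta\qquad\text{for }\beta\le\theta^2/5.$$
For $\theta^2/5<\beta\le1$, the $\beta$-reach exceeds the reach by at most $\eta\le\beta^\gamma$. ∎

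*Proof of Theorem 3.* (a) An isometric embedding changes neither the reach nor the $\beta$-reach, so we take $d=m$.

We first check standardness. Let $z=(p,w)\in S^1_e$ and $s\le1/4$. If $|p|\le5/2$, then (16) and the convexity of $\delta_D$ show that $B(z+s(\nu,0),s/4)\subseteq S^1_e$. If $|p|>5/2$, then $S^1_e$ agrees on $B(z,1/4)$ with the fixed Lipschitz domain $S^1$. Hence the uniform measures on $S^1$ and on every $S^1_e$ are $(L,m)$-standard, with $L$ independent of $\theta$ and $e$.

Take $N=\lfloor1/\theta\rfloor$ equally spaced directions $e_i$. By (15), the notches $E_i=S^1\setminus S^1_{e_i}$ are disjoint. They have a common relative volume
$$v\le C\theta t^{m-1}\le C\theta^q,\qquad q=2\gamma(m-1)+2m-1.$$
Let $P_0$ be the law of $n$ uniform points in $S^1$, and let $\bar P$ be the average of the corresponding laws for the sets $S^1_{e_i}$. The likelihood ratio is
$$Z=\frac{d\bar P}{dP_0}=\frac1{N(1-v)^n}\sum_{i=1}^N\mathbf 1\{X\cap E_i=\emptyset\}.$$
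It satisfies
$$\mathbb E_0Z^2\le\frac{(1-v)^{-n}}N+\frac{(1-2v)^n}{(1-v)^{2n}}\le\frac{e^{2nv}}N+1.$$

Choose $\theta^q=c_0\log n/n$. For large $n$ we have $N\ge n^{1/(2q)}$ and $e^{2nv}\le n^{2Cc_0}$. If $c_0$ is small, then $\mathbb E_0(Z-1)^2\to0$, so the total variation distance between $P_0$ and $\bar P$ tends to $0$. Consequently, for large $n$,
$$P_0(T\le2-\eta/2)+\bar P(T>2-\eta/2)\ge2/3.$$
By Lemma 7, for one of the $N+1$ sets the error is at least $\eta/2$ with probability at least $1/3$. Finally, $\eta\ge c(\log n/n)^{2\gamma/q}$.

(b) Let $z'=(p',w')\in A^2\setminus A^2_e$. Its projection $z=(p,w)$ on $S^2$ lies outside $S^2_e$. Since $d_H(S^2,S^2_e)\le t$, the distance $s=|z'-z|$ lies in $(1-t,1]$. By (15), we have $|p|=2+|w|^2<2+t$ and
$$z'=z+s\,\frac{(-\nu,2w)}{\sqrt{1+4|w|^2}}.$$
Thus $1\le|p'|\le1+4t$, $\angle(p',e)<\theta$ and $|w'|\le3\sqrt t$. It follows that
$$\operatorname{vol}(A^2\setminus A^2_e)\le C\theta t^{d/2}\le C\theta^{d\gamma+d+1}.$$

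Choose $\theta^{d\gamma+d+1}=1/(2Cn)$. With probability at least $1/2$, the cloud $\Phi$ misses $A^2\setminus A^2_e$, and the two sets produce the same data. Their reaches differ by $\eta$. For one of them, the error is therefore at least $\eta/2\ge cn^{-2\gamma/(d\gamma+d+1)}$ with probability at least $1/4$.

(c) Choose $\theta^{2\gamma+2}=\epsilon/2$. A finite $(\epsilon/2)$-dense subset of $S^1_e$ is an $(\epsilon,0)$-sample of both $S^1_e$ and $S^1$. Their reaches differ by $\eta\ge c\epsilon^{\gamma/(\gamma+1)}$. ∎
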